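\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Distance from the bivariate Hermite distribution to the genuine Poisson mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bivariate Hermite distribution is defined as a Poisson law with a normal intensity, although such an intensity can be negative. We ask how far it is, in total variation, from the laws obtained with a nonnegative intensity. We find the exact exponential rate of this distance as the counts grow, for all values of the shape parameters. The rate need not be that of the probability of a negative intensity. Without a common shock, and also in the univariate case, the distance is exponentially larger than that probability when the dispersion index of the total count exceeds $3/2$, and exponentially smaller when it is below $3/2$. At this threshold the gain in the exponent vanishes faster than any power, and we determine its exact order.
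\end{abstract}

\end{frontmatter}

\section{Introduction}

Overdispersed counts are often explained by an intensity that varies between individuals. The Hermite distribution (HD), which is the law of $Y_1+2Y_2$ for independent Poisson variables $Y_1,Y_2$, is commonly read in this way. Kemp and Kemp \cite{KK} showed that its probability generating function (pgf) is the average of a Poisson pgf over a normal mean, and the same operation on the bivariate Poisson law gives the bivariate Hermite distribution (BHD) \cite{Kocher}. Gonz\'alez-Albornoz and Novoa-Mu\~noz \cite{GN} adopt this definition, construct a goodness-of-fit test and apply it to accident counts. A normal intensity can be negative, so the mixture is only formal. One would expect this to be harmless when negative values are very unlikely.

Puri and Goldie \cite{PG} characterized the genuine Poisson mixtures. Patil \cite{Patil} studied the obvious repair of the HD, which is to truncate the normal law at zero. Townes \cite{T1} gave conditions under which a real-valued intensity still produces a probability law; see also \cite{T2} and \cite{Ald} for the related discrete stable laws. A distance to the mixtures of coherent states, which are the quantum counterpart of Poisson mixtures, was introduced by Hillery \cite{Hil}. We know of no work that determines how well the HD or the BHD can be imitated by a genuine mixture, or whether truncation is the best way to do it.

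The aim of this paper is to answer these two questions on the exponential scale. Let the intensity have mean $\mu$ and variance $\sigma^2$, and let $\sigma^2\to\infty$ with $\beta=\mu/\sigma^2$ fixed. This amounts to adding many independent Hermite vectors. We prove that the distance to the nearest genuine mixture is
\[
\exp\Big\{-\frac{\mu^2}{2\sigma^2}-\sigma^2J(\beta)+o(\sigma^2)\Big\}.
\]
The first term is the exponent of the probability of a negative intensity. The correction $J$ changes its nature at an explicit threshold $\beta_c$. For $\beta\le\beta_c$ it is elementary and nonpositive, and truncation attains the rate. For $\beta>\beta_c$ it is the value of an extremal problem for subharmonic functions. It is then strictly positive, and it vanishes to infinite order as $\beta\downarrow\beta_c$.

Replacing total variation by the supremum of a generating function is a known device, used for example by Polyanskiy et al.\ \cite{PSW}. So is the construction of holomorphic approximants by H\"ormander's $\bar\partial$ estimate \cite{H1}. The main difficulty here is that a competing intensity is only required to be nonnegative, and its law may be far from normal. We handle this by correcting the sign of a dual function with a rational function whose zeros and poles interlace, a tool from the classical moment problem.

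Section \ref{prelim} turns the question into an approximation problem in the complex plane. Section \ref{main} gives the exponent, and Section \ref{size} estimates it above the threshold. Section \ref{num} evaluates the bounds in some examples.

We use the following notation: $\zeta=x+iy$ is a complex variable and $x_+=\max(x,0)$; $\mathbb D$ is the open unit disc; $\|F\|_K=\sup_K|F|$; $d_{TV}(P,Q)=\frac12\sum_k|P(k)-Q(k)|$; for a measure or a density $\nu$ on $\mathbb R$, $\hat\nu(\zeta)=\int e^{\zeta\delta}\nu(d\delta)$; $c$ and $C$ are positive constants, which may change between occurrences and depend neither on $\sigma^2$ nor on the mixing law; and $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

\section{Preliminaries}\label{prelim}

Fix $\lambda_1,\lambda_2>\lambda_3\ge0$, as in \cite{GN}, and put
\[
\lambda(t)=\lambda_1(t_1-1)+\lambda_2(t_2-1)+\lambda_3(t_1t_2-1),\qquad \Lambda=\lambda_1+\lambda_2+\lambda_3 .
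\]
The BHD is the law $P$ of a vector $(X_1,X_2)$ with pgf
\[
v(t)=\exp\{\mu\lambda(t)+\tfrac12\sigma^2\lambda(t)^2\}.
\]
Thus $v(t)=Ee^{\delta\lambda(t)}$ for a normal variable $\delta$ with mean $\mu$ and variance $\sigma^2$.

\begin{remark}
The function $v$ is a pgf if and only if $\mu\ge\sigma^2\Lambda$. Indeed, up to a constant, $\log v$ equals $(\mu-\sigma^2\Lambda)(\lambda+\Lambda)+\frac12\sigma^2(\lambda+\Lambda)^2$, and the coefficient of $t_1$ in $v$ is $\lambda_1(\mu-\sigma^2\Lambda)v(0)$. The conditions $\mu>\sigma^2(\lambda_i+\lambda_3)$ stated in \cite{GN} only guarantee proper marginals.
\end{remark}

We write $\sigma^2=N$ and $\mu=\beta N$, where $\beta\ge\Lambda$ is fixed and $N\to\infty$. For a probability law $G$ on $[0,\infty)$, let $Q_G$ be the law with pgf $\int e^{\delta\lambda(t)}G(d\delta)$. We call it a genuine mixture, and we study
\[
d_N=\inf_G d_{TV}(P,Q_G).
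\]
The natural benchmark is
\[
\omega=e^{-\mu^2/(2\sigma^2)}=e^{-N\beta^2/2},
\]
since the normal intensity is negative with probability $\omega e^{o(N)}$.

\begin{remark}\label{uni}
If $\lambda_3=0$, the total $X_1+X_2$ has an HD with dispersion index (variance over mean) $1+\Lambda/\beta$. Under $P$ and under every $Q_G$, the vector is recovered from its total by the same binomial splitting. Hence $d_N$ is also the distance from this HD to the class of all univariate Poisson mixtures.
\end{remark}

The answer depends on the set and the number
\begin{gather*}
K=\{\beta+\lambda(t):|t_1|\le1,\ |t_2|\le 1\},\\
\beta_c=\begin{cases}
2(\lambda_1+\lambda_2),&\text{if }\lambda_3(\lambda_1+\lambda_2)\le\lambda_1\lambda_2,\\[2pt]
\dfrac{(\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3)^2}{2\lambda_1\lambda_2\lambda_3},&\text{otherwise.}
\end{cases}
\end{gather*}
The set $K$ is compact, path connected and symmetric about the real axis, and it contains $\beta$. It need not be convex.

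\begin{proposition}\label{geom}
\begin{enumerate}
\item[(a)] The real parts of the points of $K$ fill $[\beta-\beta_c,\beta]$.
\item[(b)] Every $\zeta\in K$ is joined to $\beta$ by a path in $K$, of length at most $7\Lambda$, along which the real part does not decrease.
\item[(c)] A subharmonic function on $\mathbb C$ has the same supremum on $K$ as on the interior of $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\lambda_3=0$, then $K$ is the disc with centre $\beta-\Lambda$ and radius $\Lambda$. Let $\lambda_3>0$. Clearly $\Re\lambda\le0$ on the closed bidisc. Its minimum is attained where $|t_1|=|t_2|=1$, and there
\[
-\Re\lambda(t)=\frac{\lambda_1\lambda_2\lambda_3}{2}\Big\{\Big(\frac1{\lambda_1}+\frac1{\lambda_2}+\frac1{\lambda_3}\Big)^2-\Big|\frac{\bar t_2}{\lambda_1}+\frac{t_1}{\lambda_2}+\frac1{\lambda_3}\Big|^2\Big\}.
\]
The least value of the modulus is $(\lambda_3^{-1}-\lambda_1^{-1}-\lambda_2^{-1})_+$, which gives $\beta_c$.

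(b) For fixed $t_1$, the values of $\lambda+\Lambda$ fill the disc with centre $\lambda_1t_1$ and radius $|\lambda_2+\lambda_3t_1|$. Move along a segment to its rightmost point $\lambda_1t_1+|\lambda_2+\lambda_3t_1|$. Then follow that point while $t_1$ rotates to $|t_1|$ along the shorter arc and increases to $1$. The real part never decreases, and the length is at most $2\Lambda+(\pi+1)\Lambda$.

(c) The set $\beta+\lambda(\mathbb D^2)$ is open, connected and dense in $K$. A connected set with more than one point is non-thin at every point of its closure \cite[Theorem 3.8.3]{Ran}, which gives the assertion.
\end{proof}

Let $\varphi(\delta)=(2\pi N)^{-1/2}e^{-\delta^2/(2N)}$. Then $\hat\varphi(\zeta)=e^{N\zeta^2/2}$, and the normal intensity has density $\omega e^{\beta\delta}\varphi(\delta)$. With a mixing law $G$ we associate
\[
\nu(d\delta)=\omega^{-1}e^{-\beta\delta}G(d\delta),\qquad D=\hat\nu-\hat\varphi .
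\]
The function $D$ is continuous for $x\le\beta$ and holomorphic for $x<\beta$.

\begin{proposition}\label{transfer}
The following hold for all large $N$.
\begin{enumerate}
\item[(a)] For every $G$,
\[
\omega\|D\|_K\le2d_{TV}(P,Q_G),\qquad G((N^3,\infty))\le2d_{TV}(P,Q_G)+e^{-N^2/2}.
\]
\item[(b)] If $f$ vanishes on $(-\infty,0)$ and $0\le f\le2\varphi$, then
\[
d_N\le N^5\omega\|\hat f-\hat\varphi\|_K+e^{-N^2/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The pgfs of $Q_G$ and $P$ differ by $\omega D(\beta+\lambda(t))$, which gives the first inequality. The event $\{X_1+X_2>N^2\}$ has $P$-probability at most $2^{-N^2}v(2,2)\le\frac14e^{-N^2/2}$. Given any intensity $\delta>N^3$, it has probability at least $\frac12$. This proves (a).

For (b), let $Q$ be the finite measure obtained by mixing with $\omega e^{\beta\delta}f(\delta)$. Cauchy's inequality gives $|Q(k)-P(k)|\le\omega\|\hat f-\hat\varphi\|_K$ for every $k$. The generating function of $Q$ at $(2,2)$ is at most $2v(2,2)$, so $Q$ gives the above event mass at most $\frac12e^{-N^2/2}$. Hence $\sum_k|Q(k)-P(k)|$ satisfies the stated bound. Normalizing $Q$ at most doubles this sum.
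\end{proof}

We will also use three classical results. Integrals over $\mathbb C$ are with respect to area.
\begin{enumerate}
\item[(R1)] If $\phi\in C^2(\mathbb C)$ and $\Delta\phi>0$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\phi}\le8\int|g|^2e^{-\phi}/\Delta\phi$, provided the right side is finite \cite[Lemma 4.4.1]{H1}.
\item[(R2)] If $H$ is holomorphic for $x<x_0$ and $\int|H(x+iy)|^2dy$ is bounded there, then $H=\hat h$ for a function $h$ supported in $[0,\infty)$, and that integral equals $2\pi\int|h(\delta)|^2e^{2x\delta}d\delta$ \cite[Theorem 19.2]{Rud}.
\item[(R3)] A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{loc}$ to a subharmonic function \cite[Theorem 4.1.9]{H2}.
\end{enumerate}

\section{The distance and its asymptotic exponent}\label{main}

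The negative intensities contribute to $\hat\varphi$ the term
\[
\Psi(\zeta)=\int_{-\infty}^0e^{\zeta\delta}\varphi(\delta)\,d\delta .
\]
It satisfies
\begin{equation}\label{psi}
|\Psi|\le\tfrac12\quad(x\ge0),\qquad|\Psi-\hat\varphi|\le\tfrac12\quad(x\le0).
\end{equation}
The question is whether this term can be imitated on $K$ by changing the law of the positive intensities. The first theorem shows that nothing is gained, on the exponential scale, when $K$ reaches the imaginary axis.

\begin{theorem}\label{below}
Let $\Lambda\le\beta\le\beta_c$. Then $N^{-1}\log d_N\to-\beta^2/2-J(\beta)$, where
\[
J(\beta)=-\tfrac12\max\{(\Re\zeta^2)_+:\zeta\in K,\ \Re\zeta\le0\}.
\]
The truncated normal intensity attains this rate. If $\lambda_3(\lambda_1+\lambda_2)\le\lambda_1\lambda_2$, then $J(\beta)=-(\beta_c-\beta)^2/2$.
\end{theorem}

\begin{proof}
Let $f$ be the restriction of $\varphi$ to $[0,\infty)$. By (\ref{psi}), $\|\hat f-\hat\varphi\|_K\le2e^{-NJ(\beta)}$, and Proposition \ref{transfer}(b) gives the upper bound.

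For the lower bound put $A=1+\hat\nu(0)$. We claim that, for all large $N$ and all $G$,
\begin{equation}\label{claim}
\|D\|_K\ge Ae^{-N^{2/3}}.
\end{equation}
Since $|\hat\nu|\le A$ for $x\le0$ and $A\ge1$, we have $e^{-NJ(\beta)}\le A+\|D\|_K$. So (\ref{claim}) and Proposition \ref{transfer}(a) give the lower bound.

Suppose that (\ref{claim}) fails along a sequence $N\to\infty$. Take a path in $K$ from $\beta$ until it first meets the imaginary axis. By symmetry it can be taken in the closed upper half-plane. Continue it along the axis to $0$ and close it with its mirror image. The resulting curve winds once around each point of $(0,\beta)$ that is not on it.

The function $D(\zeta)\exp(N^{2/3}\zeta/\beta)$ has modulus at most $A$ on $K$ and on the imaginary axis, hence on this curve. By the maximum principle,
\[
|D(x)|\le A\exp(-N^{2/3}x/\beta),\qquad0<x<\beta .
\]
It follows that $A-1\le\hat\nu(N^{-1/2})\le e^{1/2}+o(A)$, so $A$ is bounded. Therefore $\hat\nu(s/\sqrt N)\to e^{s^2/2}$ for every $s>0$.

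Because $\nu$ is carried by $[0,\infty)$, the Cauchy--Schwarz inequality shows that
\[
m_j=\int e^{js\delta/\sqrt N}\big(e^{s\delta/\sqrt N}-1\big)\,\nu(d\delta)
\]
satisfies $m_2^2\le m_1m_3$. But the limit of $m_j$ is $(2j+1)s^2/2+O(s^4)$. Letting $s\to0$ gives $25\le21$, a contradiction. This proves (\ref{claim}).

In the last case of the statement, the real point $\beta+\lambda(-1,-1)=\beta-\beta_c$ is a leftmost point of $K$, so it attains the maximum.
\end{proof}

\begin{remark}
If $\lambda_3(\lambda_1+\lambda_2)>\lambda_1\lambda_2$, then $J=0$ on an interval ending at $\beta_c$. To see this, write
\[
\lambda(t)+\Lambda=\frac{\lambda_1\lambda_2}{\lambda_3}\Big\{\Big(1+\frac{\lambda_3t_1}{\lambda_2}\Big)\Big(1+\frac{\lambda_3t_2}{\lambda_1}\Big)-1\Big\}.
\]
Both factors have positive real part. So the real values of $\lambda$ on the bidisc are at least $\lambda(-1,-1)>-\beta_c$. Hence $K$ misses the closed cone $\{x\le-|y|\}$ for $\beta$ near $\beta_c$.
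\end{remark}

When $\beta>\beta_c$, the set $K$ lies in the open right half-plane. Let $\mathcal U$ be the class of subharmonic functions $U$ on $\mathbb C$ such that
\[
U(\zeta)=0\quad\text{for }x<0,\qquad U(\zeta)\le x^2/2\quad\text{for }x\ge0 .
\]
For a compact subset $S$ of the open right half-plane, define
\[
\mathcal J(S)=\sup_{U\in\mathcal U}\Big(-\max_SU\Big).
\]
In Section \ref{size} we show, independently of the next theorem, that $0<\mathcal J(K)<\infty$.

\begin{theorem}\label{above}
Let $\beta>\beta_c$. Then $N^{-1}\log d_N\to-\beta^2/2-J(\beta)$, where $J(\beta)=\mathcal J(K)$.
\end{theorem}

\begin{proof}
Steps 1 and 2 construct a good mixture. Steps 3 to 5 show that no mixture does better. Throughout, $N$ is large.

\medskip\noindent\emph{Step 1: an entire function close to $\Psi$ on $K$.}
Let $0<J'<\mathcal J(K)$ and choose $U\in\mathcal U$ with $\max_KU<-J'$. For $0<\epsilon<1/2$, let $U_\epsilon$ be the convolution of $U$ with a smooth probability density supported in $|\zeta-2\epsilon|\le\epsilon$. It is smooth and subharmonic, vanishes for $x\le\epsilon$, and is at most $x_+^2/2$.

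Fix a smooth convex function $\kappa$ with $0\le\kappa(x)\le x_+^2/2$ and $\kappa''>0$ on $(0,\infty)$. Put
\[
W=(1-2\epsilon)U_\epsilon+\epsilon\kappa(x)-\gamma,\qquad\gamma=\epsilon\kappa(\epsilon/2)\in(0,\epsilon^3/8].
\]
Then $W$ is subharmonic and $W\le(1-\epsilon)x_+^2/2-\gamma$. On the strip $\epsilon/2\le x\le\epsilon$ we have $W\ge0$ and $\Delta W\ge c$. By upper semicontinuity of $U$, we can fix $\epsilon$ so small that $x>\epsilon$ and $W\le-J'$ on a neighbourhood of $K$.

Let $\eta(x)\in[0,1]$ be smooth, equal to $0$ for $x\le\epsilon/2$ and to $1$ for $x\ge\epsilon$. By Plancherel's theorem, $\int|\Psi(x+iy)|^2dy\le1$ for $x\ge0$. Apply (R1) with $g=\Psi\bar\partial\eta$ and $\phi=2NW+|\zeta|^2/j$, and take a weak limit in $L^2_{loc}$ as $j\to\infty$. We obtain $u$ with
\[
\bar\partial u=\Psi\bar\partial\eta,\qquad\int|u|^2e^{-2NW}\le C .
\]
The function $H=\eta\Psi-u$ is entire. Near $K$ the function $u=\Psi-H$ is holomorphic, so the mean value inequality gives
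\begin{equation}\label{close}
\|H-\Psi\|_K\le Ce^{-NJ'}.
\end{equation}
Estimating $u$ and $\eta\Psi$ separately, and using $2\gamma\le(1-\epsilon)\epsilon^2/4$, we also get
\begin{equation}\label{small}
\int|H|^2e^{-(1-\epsilon)Nx_+^2}\le Ce^{-2\gamma N}.
\end{equation}

\medskip\noindent\emph{Step 2: the mixing density.}
By (\ref{small}) and the mean value inequality on discs of radius $1/N$,
\[
\int|H(x+iy)|^2dy\le CN\exp\{-2\gamma N+(1-\epsilon)N(x_++1/N)^2\},\qquad x\in\mathbb R .
\]
By (R2), $H=\hat h$ with $h$ supported in $[0,\infty)$.

To obtain a pointwise bound we smooth $h$. Let $k_0$ be the uniform density on $[0,e^{-\gamma N}]$, fix an integer $n>J'/\gamma$, and define $k$ by $\hat k=1-(1-\hat k_0)^n$. Then $k$ is supported in $[0,1]$, and
\[
\|k\|_2\le2^ne^{\gamma N/2},\qquad\|1-\hat k\|_K\le Ce^{-NJ'}.
\]
Put $h_1=\Re(h*k)$. For $x,\delta\ge0$, the Cauchy--Schwarz inequality gives
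\begin{align*}
|h_1(\delta)|&\le C\sqrt N\exp\{-\gamma N/2-x\delta+x+(1-\epsilon)N(x+1/N)^2/2\}\\
&\le C\sqrt N\exp\{-\gamma N/2-x\delta+Nx^2/2\}.
\end{align*}
With $x=\delta/N$ this becomes $|h_1|\le CNe^{-\gamma N/2}\varphi\le\varphi$.

Let $f=\varphi+h_1$ on $[0,\infty)$ and $f=0$ elsewhere. By (\ref{close}) and the symmetry of $K$,
\[
\|\hat f-\hat\varphi\|_K=\|\hat h_1-\Psi\|_K\le\|H\hat k-\Psi\|_K\le Ce^{-NJ'}.
\]
Proposition \ref{transfer}(b) yields $d_N\le\omega e^{-NJ'+o(N)}$.

\medskip\noindent\emph{Step 3: a dual function.}
Now let $J'>\mathcal J(K)$. Let $K_N$ be the set of centres of the closed discs of radius $N^{-1/4}$ contained in $K$. We claim that
\begin{equation}\label{far}
\|1-\hat h\|_{K_N}\ge e^{-NJ'}
\end{equation}
for every real function $h$ on $[0,\infty)$ with $\int|h(\delta)|e^{\delta^2/(2N)}d\delta\le\frac12$.

Such an $h$ has $|\hat h|\le\frac12e^{Nx_+^2/2}$. Hence $U_N=N^{-1}\log|1-\hat h|$ satisfies $U_N\le x_+^2/2+1/N$ everywhere, and $|U_N|\le1/N$ for $x\le0$. If (\ref{far}) failed along a sequence, (R3) would give a limit $U\in\mathcal U$ with $U\le-J'$ on the interior of $K$. Here the inequalities pass from almost every point to every point by averaging over small discs. Proposition \ref{geom}(c) would then give $\mathcal J(K)\ge J'$, a contradiction.

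By (\ref{far}) and the Hahn--Banach theorem, there is a complex measure $\rho$ on $K_N$ of total variation $\|\rho\|\le1$ such that $\chi(\delta)=\Re\int e^{\zeta\delta}\rho(d\zeta)$ satisfies
\[
\chi(0)\ge e^{-NJ'}+\tfrac12\sup_{\delta\ge0}|\chi(\delta)|e^{-\delta^2/(2N)}.
\]
As $K_N$ is symmetric, we can symmetrize $\rho$ and omit the real part. Divide by $\chi(0)$.

Since $K\subset\{x>0\}$, $\chi$ tends to $0$ at $-\infty$, and $|\chi|$ attains its maximum over $(-\infty,0]$ at some point $-s$. Replace $\chi$ by $\chi(\cdot-s)/\chi(-s)$, which does not increase $\|\rho\|$. We now have a real function with
\begin{equation}\label{chi}
\begin{gathered}
\chi(\delta)=\int_{K_N}e^{\zeta\delta}\rho(d\zeta),\qquad\|\rho\|\le e^{NJ'},\\
\chi(0)=1,\qquad|\chi(\delta)|\le2e^{\delta_+^2/(2N)}\quad(\delta\in\mathbb R).
\end{gathered}
\end{equation}

Moreover,
\begin{equation}\label{der}
|\chi'(\delta)|\le N^7e^{\delta_+^2/(2N)},\qquad\delta\le2N^3 .
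\end{equation}
Indeed, the Taylor polynomial of $\chi$ at $\delta$ of degree $n=\lceil N^3\rceil$ differs from $\chi$ on $[\delta-1,\delta]$ by at most $e^{NJ'+2\beta N^3}C^{n+1}/n!\le1$. Now use Markov's inequality, $\max|p'|\le2n^2\max|p|$ for polynomials $p$ of degree $n$ on an interval of length one.

\medskip\noindent\emph{Step 4: correction of the sign.}
Put $a=N^{2/3}$, $T=N^3$ and
\begin{align*}
g(\delta)&=\chi(\delta+a)\,e^{-2a(\delta+a)/N}\sin(\pi\delta/T),\\
B(\delta)&=\exp\{(\delta+a)_+^2/(2N)-2a(\delta+a)/N\}.
\end{align*}
On $(-\infty,T]$ we have $|g|\le2B$, $|g'|\le2N^7B$ and $|(\log B)'|\le2N^2$. Therefore, if $r\le T$ is a zero of $g$,
\begin{equation}\label{quot}
|g(\delta)/(\delta-r)|\le CN^7B(\delta),\qquad\delta\le T .
\end{equation}
This follows from the mean value theorem when $|\delta-r|\le N^{-2}$, and from $|g|\le2B$ otherwise.

With $s=\delta+a$,
\[
B(\delta)e^{-\delta^2/(2N)}=\exp\{-a^2/(2N)-as/N-(-s)_+^2/(2N)\}.
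\]
For $s\ge a$ and for $s\le-4a$, this is at most $\exp\{-a^2/(2N)-a|s|/N\}$. Since $a^2/N=N^{1/3}$,
\begin{equation}\label{out}
\int_{\mathbb R\setminus[-5a,0]}B\varphi\le Ne^{-3N^{1/3}/2}.
\end{equation}

The set $\{\delta\in(-5a,T):\chi(\delta+a)<0\}$ is a finite union of intervals. Merge those that share an endpoint, and call the resulting intervals $(l_j,r_j)$. Every $r_j$ is a zero of $g$. The rational function
\[
R(\delta)=\prod_j\frac{\delta-l_j}{\delta-r_j}
\]
is negative exactly on these intervals. Its zeros and poles interlace, so
\[
R=1+\sum_j\frac{c_j}{\delta-r_j},\qquad\frac1R=1-\sum_j\frac{c_j'}{\delta-l_j},
\]
where $c_j,c_j'>0$ and $\sum c_j=\sum c_j'=\sum(r_j-l_j)\le2T$. Hence $\psi=gR$ is entire and, using (\ref{quot}),
\begin{equation}\label{signs}
\begin{gathered}
\psi\ge0\ \text{ on }[0,T],\qquad\psi\le0\ \text{ on }[-5a,0],\\
|\psi|\le CN^{10}B\ \text{ on }(-\infty,T].
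\end{gathered}
\end{equation}

By (\ref{der}), $\chi(s)\ge\frac12$ for $|s|\le N^{-8}$. So, for $|\delta+a|\le N^{-8}/2$, all the $l_j$ are at distance at least $N^{-8}/2$ from $\delta$, and $|1/R(\delta)|\le5N^{11}$. On this interval we also have $|g|\ge cN^{-3}$ and $\varphi\ge N^{-1}e^{-N^{1/3}/2}$. Consequently,
\begin{equation}\label{in}
\int_{-5a}^0\psi\varphi\le-cN^{-23}e^{-N^{1/3}/2}.
\end{equation}

\medskip\noindent\emph{Step 5: comparison with an arbitrary mixture.}
Since $2a/N+\pi/T\le N^{-1/4}$, (\ref{chi}) gives $g(\delta)=\int_Ke^{\zeta\delta}\rho_1(d\zeta)$ with $\|\rho_1\|\le e^{NJ'+\beta a}$. For $\zeta\in K$ and $r\ge-5a$, define
\[
e_{\zeta,r}(\delta)=\frac{e^{\zeta\delta}-e^{\zeta r}e^{\beta(\delta-r)}}{\delta-r}=\int_\beta^\zeta e^{(\zeta-\xi)r}e^{\xi\delta}\,d\xi .
\]
Integrate along the path of Proposition \ref{geom}(b). On it $\xi\in K$ and $-\beta\le\Re(\zeta-\xi)\le0$, so $|e^{(\zeta-\xi)r}|\le e^{5\beta a}$. For every mixing law $G$ we get
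\[
|e_{\zeta,r}(\delta)|\le Ce^{5\beta a}e^{\beta\delta_+},\qquad\Big|\int e_{\zeta,r}\,d\nu-\int e_{\zeta,r}\,\varphi\Big|\le Ce^{5\beta a}\|D\|_K .
\]
If $g(r)=0$, then $g(\delta)/(\delta-r)=\int e_{\zeta,r}(\delta)\rho_1(d\zeta)$. The partial fraction expansion of $R$ and Fubini's theorem now give
\begin{equation}\label{norm}
|\psi(\delta)|\le Me^{\beta\delta_+},\qquad\Big|\int\psi\,d\nu-\int\psi\varphi\Big|\le M\|D\|_K,
\end{equation}
where $M=e^{NJ'+o(N)}$ does not depend on $G$.

The first bound shows that $\int_T^\infty|\psi|\varphi\le e^{-N}$. With (\ref{out}), (\ref{signs}) and (\ref{in}), it gives $\int\psi\varphi\le-e^{-N^{1/3}}$. On the other hand, $\psi\ge0$ on $[0,T]$, so
\[
\int\psi\,d\nu\ge-M\omega^{-1}G((T,\infty)).
\]
By (\ref{norm}) and Proposition \ref{transfer}(a),
\[
e^{-N^{1/3}}\le M\omega^{-1}\big\{4d_{TV}(P,Q_G)+e^{-N^2/2}\big\}.
\]
Thus $d_N\ge\omega e^{-NJ'-o(N)}$. Letting $J'$ tend to $\mathcal J(K)$ from each side completes the proof.
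\end{proof}

\section{The exponent above the threshold}\label{size}

We do not have a closed form for $\mathcal J(K)$. The next theorem shows that it is always positive. For $\lambda_3=0$, which is the case simulated in \cite{GN}, it also gives its size at both ends of the range of $\beta$.

\begin{theorem}\label{sizeJ}
Let $\beta>\beta_c$.
\begin{enumerate}
\item[(a)] If $\lambda_3=0$ and $b=\beta/\Lambda-1$, then
\[
\Big|\frac{J(\beta)}{\Lambda^2}-\Big(\frac{b^2}2\log b-\frac{3b^2+1}4\Big)\Big|\le b .
\]
\item[(b)] If $\lambda_3=0$ and $2\Lambda<\beta\le5\Lambda/2$, then
\[
J(\beta)\asymp\Lambda^2\exp\Big\{-\pi^2\sqrt{\frac{\Lambda}{2(\beta-2\Lambda)}}\Big\}.
\]
\item[(c)] For every $\lambda_3$ we have $0<J(\beta)<\infty$. Moreover, $J(\beta)\le Ce^{-c/\sqrt{\beta-\beta_c}}$ for $\beta$ near $\beta_c$, with $c,C$ independent of $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functional $\mathcal J$ decreases when the set grows, is invariant under vertical translations, and satisfies $\mathcal J(rS)=r^2\mathcal J(S)$ for $r>0$. For $\lambda_3=0$ we therefore have $J(\beta)=\Lambda^2\mathcal J(S_b)$, where $S_b=\{|\zeta-b|\le1\}$ and $b>1$.

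\medskip\noindent(a) Write $r=|\zeta-b|$. Let $U_0=x_+^2/2$ for $r\ge b$, and
\[
U_0=\frac{x^2}2+\frac{b^2-r^2}4+\frac{b^2}2\log\frac rb\qquad\text{for }r\le b .
\]
The term added to $x^2/2$ is nonpositive and vanishes with its gradient at $r=b$. Also, $U_0$ is harmonic for $0<r<b$ and tends to $-\infty$ at $b$. Hence $U_0\in\mathcal U$. On $r=1$, $-U_0$ is within $b$ of $\frac12b^2\log b-\frac14(3b^2+1)$. This gives the lower bound.

For the upper bound, suppose that $U\in\mathcal U$ and $\max_{S_b}U<\min_{r=1}U_0$. By the maximum principle, $U\le U_0+\epsilon\log(r/b)$ on $1\le r\le b$ for some $\epsilon>0$. The mean of $U$ over a small circle $|\zeta|=\varrho$ is then at most $\varrho^2/2-c\varrho<0$. This is impossible, since $U(0)=0$ by upper semicontinuity.

\medskip\noindent(b) Write $b=\cosh\alpha$, so that $0<\alpha\le1$, and put $L=\pi^2/\alpha$. Since $\sqrt{2(b-1)}=2\sinh(\alpha/2)$, it suffices to prove $\mathcal J(S_b)\asymp e^{-L}$. All constants in this part are absolute.

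Use the conformal coordinates
\[
\zeta=\sinh\alpha\,\tanh\frac{\alpha(p+iq)}{2\pi},\qquad0\le p\le\pi,\quad|q|\le L,
\]
on the right half-plane outside $S_b$. The side $p=0$ corresponds to the imaginary axis, the side $p=\pi$ to $\partial S_b$, and both ends $q=\pm L$ to the ray $[b+1,\infty)$. With $\ell=L-|q|$,
\begin{equation}\label{x}
x=\frac{\sinh\alpha\,\sinh(\alpha p/\pi)}{\cosh(\alpha p/\pi)-\cos(\alpha\ell/\pi)}\asymp\frac p{p^2+\ell^2}.
\end{equation}

Let $U\in\mathcal U$ satisfy $U\le-\epsilon<0$ on $S_b$. By (a), $\epsilon\le C$. The subharmonic function $U+\epsilon p/\pi$ is nonpositive on the two sides and, by (\ref{x}), at most $C$ where $|q|=L-1$. In the rectangle $|q|\le L-1$, the harmonic measure of the ends is
\[
\frac4\pi\sum_{k\text{ odd}}\frac{\sin(kp)\cosh(kq)}{k\cosh(k(L-1))}.
\]
For $|q|\le1$ this is at most $Cpe^{-L}$, so $U\le(Ce^{-L}-\epsilon/\pi)p$ there. If the coefficient of $p$ were negative, $U$ would attain a local maximum at $\zeta=0$ without being locally constant. Hence $\epsilon\le Ce^{-L}$.

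For the lower bound let $\epsilon=c_0e^{-L}$, with $c_0$ a small absolute constant. Put $A=\epsilon\cosh q$ and $A_1=\epsilon^{3/2}\cosh(3q/2)$. Then $A\le c_0e^{-\ell}$ and $A^{3/2}\le A_1\le2A^{3/2}$. Consider the harmonic function
\[
F=A\sin p+A_1\cos\big(\tfrac32(p-\tfrac\pi2)\big)-\frac\epsilon2 .
\]
It is positive on $p=\pi/2$, and less than $-\epsilon/2$ on the two sides. With $p_*=\min(p,\pi-p)$, the cosine is at most $\frac32p_*-2^{-1/2}$. Therefore
\begin{equation}\label{F}
F+\frac\epsilon2\le2Ap_*-\frac12A^{3/2}\le2\sqrt A\,p_*^2\le2\sqrt{c_0}\,e^{-\ell/2}p_*^2 .
\end{equation}
Define
\[
U_1=\begin{cases}
0,&x\le0,\\
\max(F,0),&0\le p\le\pi/2,\\
\max(F,-\epsilon/2),&\pi/2\le p\le\pi,\\
-\epsilon/2,&\zeta\in S_b .
\end{cases}
\]
This function is continuous on $\mathbb C$ and subharmonic off the ray $[b+1,\infty)$. By (\ref{x}) and (\ref{F}), $U_1\le x_+^2/2$ if $c_0$ is small.

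On the ray, $x=\sinh\alpha\coth(\alpha p/(2\pi))$ and $-dx/dp\ge2/\pi$, so $x-b-1\ge2(\pi-p)/\pi$. By (\ref{F}), the harmonic function $V=x-b-1-\epsilon/2$ is at least $U_1$ on the ray if $c_0$ is small. Thus $U=\max(U_1,V)$ equals $V$ on the ray, and satisfies the sub-mean inequality there as well. We conclude that $U\in\mathcal U$ and $U=-\epsilon/2$ on $S_b$. Hence $\mathcal J(S_b)\ge c_0e^{-L}/2$.

\medskip\noindent(c) As $\alpha\downarrow0$, the discs $S_{\cosh\alpha}/\sinh\alpha$ exhaust the open right half-plane. One of them contains $K$, so $J(\beta)>0$ by (b).

Next choose $t$ with $\Re\lambda(t)=-\beta_c$ and let $t_2$ vary. This shows that $K$ contains a disc of radius $|\lambda_2+\lambda_3t_1|>0$ at distance $\beta-\beta_c$ from the imaginary axis. Applying (a) and (b) to this disc gives the remaining assertions.
\end{proof}

By Remark \ref{uni}, the threshold $\beta_c=2\Lambda$ for $\lambda_3=0$ corresponds to the dispersion index $3/2$. This is the dichotomy announced in the abstract.

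\section{Numerical results}\label{num}

When $\lambda_3=0$ and the dispersion index is at least $3/2$, the distance can be located without passing to a limit.

\begin{proposition}\label{finite}
If $\lambda_3=0$ and $\Lambda\le\beta\le2\Lambda$, then, for every $N>0$,
\[
e^{-2\Lambda(\mu-\sigma^2\Lambda)}-\omega\le2d_N\le e^{-2\Lambda(\mu-\sigma^2\Lambda)}.
\]
\end{proposition}

\begin{proof}
The right side is $v(-1,-1)$. Put $s=1-\beta/\Lambda\in[-1,0]$. The statistic $(-1)^{X_1+X_2}-s^{X_1+X_2}$ has modulus at most one. Its mean is $v(-1,-1)-\omega$ under $P$, and $\int(e^{-2\Lambda\delta}-e^{-\beta\delta})G(d\delta)\le0$ under $Q_G$. This gives the lower bound.

For the upper bound, replace the normal intensity $\delta$ by $\delta_+$. When $\delta<0$, the absolute values of the coefficients of $e^{\delta\lambda(t)}-1$ add up to $e^{-2\Lambda\delta}-1$. Hence $2d_N\le Ee^{-2\Lambda\delta}=v(-1,-1)$.
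\end{proof}

Table \ref{tab} evaluates these bounds, which agree to the digits shown. The probability of a negative intensity is less than $\omega$ in each row. In the first row it is below $10^{-22}$, and yet no genuine mixture is within $0.009$ of the BHD.

\begin{table}[h]
\centering
\caption{Distance to the genuine mixtures for $\lambda_3=0$, $\Lambda=1$ and $\mu=100$.}\label{tab}
\begin{tabular}{cccc}
\hline\noalign{\smallskip}
$\sigma^2$&Dispersion index&$\omega$&$d_N$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
98&1.98&$7.0\times10^{-23}$&$9.2\times10^{-3}$\\
90&1.90&$7.5\times10^{-25}$&$1.0\times10^{-9}$\\
75&1.75&$1.1\times10^{-29}$&$9.6\times10^{-23}$\\
65&1.65&$3.9\times10^{-34}$&$2.0\times10^{-31}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

Mild overdispersion shows the opposite behaviour. For $\lambda_3=0$, $\Lambda=1$ and dispersion index $1.05$, we have $\beta=20$ and $\omega=e^{-200N}$. Theorems \ref{above} and \ref{sizeJ}(a) place $d_N$ between $e^{-480N}$ and $e^{-441N}$ for large $N$. The distance is then smaller than the square of the probability of a negative intensity.

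\end{document}
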